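# Minimax Rates and a Consistency Threshold for Risk Estimation in Models with Dependent Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately the mean-square risk of a 1-Lipschitz denoiser can be estimated from $N$ observations with additive noise of known law. Suppose first that the noise consists of i.i.d. blocks of fixed length $m$ with stretched-exponential tails, the signal is bounded, and the denoiser acts block by block. In the worst case over noise laws and denoisers, the minimax error per observation is $N^{-1/\max(m,2)}$ up to logarithmic factors. Its dependence on a bound for the block density is also determined. For block soft thresholding, the rate $N^{-1/2}$ is attainable up to logarithms, uniformly over these laws, if and only if $m\le3$. For $m$-dependent noise with bounded fourth moments, signals of bounded mean energy and arbitrary 1-Lipschitz denoisers, uniformly consistent risk estimation is possible if and only if $m=o(\ln N)$. With blocks of length of order $\ln N$, it fails for a suitable denoiser even when each noise block is a mixture of two Gaussian vectors.

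*Keywords:* thresholding, non-Gaussian noise, dependent noise, mean-square risk estimate, minimax lower bound.

## 1. INTRODUCTION

The error of a denoising method depends on the unknown signal and therefore has to be estimated from the data. For Gaussian noise this is done by Stein's unbiased risk estimate [1], which is used to select thresholds [2, 3] and extends to correlated noise [4]. In white Gaussian noise it deviates from the risk by $O(\sqrt N)$ for every Lipschitz denoiser and every signal of energy $O(N)$, where $N$ is the number of observations [5].

Shestakov [6] showed that the order $\sqrt N$ survives for independent non-Gaussian coefficients with a density of order $|x|^\alpha e^{-\theta|x|^\beta}$, provided that the universal threshold is used and the signal has Lipschitz exponent above $1/2$. Fathi, Goldstein, Reinert and Saumard [7] bounded the bias of the Gaussian formula under other laws. Averkamp and Houdré [8] replaced Stein's derivative by a Fourier multiplier, the logarithmic derivative of the characteristic function, and obtained unbiased estimates for independent infinitely divisible noise. Related identities appear in [9, 10], and practical methods for non-Gaussian and correlated noise in [11]. These works leave open whether a known noise law always permits an accurate risk estimate. We are not aware of earlier lower bounds showing that it does not.

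This paper shows that the answer is governed by the range of dependence. For independent blocks of fixed length, bounded signals and stretched-exponential tails, we find the worst-case error over blockwise denoisers up to logarithms (Theorem 1). The order $\sqrt N$ is lost as soon as three coordinates may be dependent with an unrestricted joint law. For block soft thresholding it is lost at four (Theorem 2). For $m$-dependent noise with bounded fourth moments and signals of bounded mean energy, the risk of every denoiser can be estimated uniformly consistently exactly when $m=o(\ln N)$ (Theorem 3).

The lower bounds apply to all risk estimates, biased or not, with the noise law fully known. They are worst-case statements: the unfavorable laws depend on $N$, and in Theorems 1 and 3 so do the unfavorable denoisers.

## 2. DENOISING IN A MODEL WITH DEPENDENT NOISE

We observe $Y=\mu+W\in\mathbf R^N$, where $W$ is centered and has a known law. The vector $Y$ may consist of samples or of empirical wavelet coefficients. A *denoiser* is a map $g$ with $g(0)=0$ that is 1-Lipschitz in the Euclidean norm. Soft thresholding and block soft thresholding in any orthonormal basis are examples. The risk of $g$, and the minimax error of estimating it over a set $\Theta$ of signals, are

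$$R(\mu)=\mathbf E|g(Y)-\mu|^2,\qquad \mathcal E_N=\inf_{\hat R}\sup_{\mu\in\Theta}\frac1N\mathbf E|\hat R(Y)-R(\mu)|.$$

The estimate $\hat R$ may depend on $g$ and on the noise law. With $v(y)=g(y)-y$,

$$|g(Y)-\mu|^2=|v(Y)|^2+2W\cdot v(Y)+|W|^2.\tag{1}$$

Only the middle term is difficult to estimate.

In the *block model*, $N=nm$, the noise consists of $n$ independent blocks with a common law $P$ on $\mathbf R^m$, and one denoiser $g:\mathbf R^m\to\mathbf R^m$ is applied to every block. Then $R(\mu)=\sum_b r(\mu_b)$, where $r$ is the risk for one block. Let $xP$ denote the vector measure $x\,P(dx)$. By (1), for a signed measure $\nu$ of total mass zero,

$$\int r\,d\nu=\int|v|^2\,d(\nu*P)+2\int g\cdot d(\nu*xP).\tag{2}$$

We write $\ell=\ln N$, $\hat\nu(\xi)=\int e^{i\xi\cdot x}\nu(dx)$, and $\|\nu\|$ for the total variation norm. For a function $u$ we put

$$\tilde u(\xi)=(2\pi)^{-m}\int e^{-i\xi\cdot x}u(x)\,dx,\qquad \|u\|_A=\int|\tilde u(\xi)|\,d\xi .$$

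The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

All lower bounds use the standard method of two priors [12].

**Lemma 1.** *In the block model, with $m$ possibly depending on $N$, let $G_\pm$ be probability measures on $\mathbf R^m$ and let $\gamma=|\int r\,d(G_+-G_-)|$. Suppose that, as $N\to\infty$,*

$$\|(G_+*P)^{\otimes n}-(G_-*P)^{\otimes n}\|\to0,\qquad \operatorname{Var}_{G_\pm}r=o(n\gamma^2),\qquad G_\pm^{\otimes n}(\Theta)\to1.$$

*Then $\mathcal E_N\ge n\gamma/(16N)$ for large $N$.*

**Proof.** Decide between the priors according to which of the numbers $n\int r\,dG_\pm$ is closer to $\hat R$. Under one of the priors this test errs with probability at least $1/2-o(1)$. With probability $1-o(1)$, we have $\mu\in\Theta$ and $R(\mu)$ is within $n\gamma/4$ of its prior mean. When both events occur, $|\hat R-R(\mu)|\ge n\gamma/4$. ∎

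## 3. A RISK ESTIMATE FOR AN ARBITRARY NOISE LAW

Let $W\sim P$ have a finite second moment, and let $\varphi=\hat P$. The multiplier $-i\nabla\varphi/\varphi$ of [8, 9] is singular at the zeros of $\varphi$. We regularize it as in ridge deconvolution [13] and add a term linear in $y$. For $0<\lambda<1$ and a continuous integrable $u:\mathbf R^m\to\mathbf R^m$ with $\|u\|_A<\infty$, put

$$Ku(y)=\int e^{i\xi\cdot y}\,\frac{-i\overline{\varphi(\xi)}\,\nabla\varphi(\xi)+\lambda^2y}{|\varphi(\xi)|^2+\lambda^2}\cdot\tilde u(\xi)\,d\xi .$$

The function $Ku$ is real. The next lemma does not require $P$ to be centered.

**Lemma 2.** (a) *For $Y=\mu+W$,*

$$|\mathbf EKu(Y)-\mathbf EW\cdot u(Y)|\le\lambda|\mu|\,\|u\|_A,\qquad |Ku(y)|\le(\lambda^{-1}\mathbf E|W|+|y|)\|u\|_A.$$

(b) *If $P$ and $u$ are supported in $[-\rho,\rho]^m$, $\rho\ge1$, then for $y$ in this cube*

$$Ku(y)=\int e^{i\xi\cdot y}\,(k_1(\xi)+k_2(\xi)y)\cdot\tilde u(\xi)\,d\xi,$$

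*where $|k_1|\le C_m\,\rho\,(\rho+\ln\lambda^{-1})\ln(2/\lambda)$ and $0\le k_2\le1$.*

**Proof.** (a) We have $\mathbf Ee^{i\xi\cdot Y}=e^{i\xi\cdot\mu}\varphi$ and $\mathbf EWe^{i\xi\cdot Y}=-ie^{i\xi\cdot\mu}\nabla\varphi$. Hence

$$\mathbf EKu(Y)-\mathbf EW\cdot u(Y)=\int e^{i\xi\cdot\mu}\frac{\lambda^2\varphi}{|\varphi|^2+\lambda^2}\,\mu\cdot\tilde u\,d\xi.$$

Both bounds now follow from $2\lambda|\varphi|\le|\varphi|^2+\lambda^2$.

(b) Let $M_j=-i\bar\varphi\,\partial_j\varphi/(|\varphi|^2+\lambda^2)$, so that $|M_j|\le2|\partial_j\varphi|/(|\varphi|+\lambda)$. We claim that for every $\xi$

$$\int_0^1|M_j(\xi+te_j)|\,dt\le C(\rho+\ln\lambda^{-1})\ln(2/\lambda).\tag{3}$$

It suffices to bound $\int_0^1|f'|/(|f|+\lambda)$, where $f(t)$ is the real or imaginary part of $\varphi(\xi+te_j)$. If $|f'|\le\lambda$ on $[0,1]$, this integral is at most 1. Otherwise, note that $f$ extends to an entire function with $|f'(z)|\le\rho e^{\rho|\operatorname{Im}z|}$. Apply Jensen's formula in a disc of radius 2 about a point of $[0,1]$ where $|f'|>\lambda$. It shows that $f'$ has at most $(3\rho+\ln\lambda^{-1})/\ln2$ zeros in $[0,1]$. Each interval of monotonicity contributes at most $2\ln(2/\lambda)$, which proves (3).

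Take $\chi\in C_0^\infty(\mathbf R)$ equal to 1 on $[-2,2]$, and set

$$k_{1,j}(\xi)=\int M_j(\xi+te_j/\rho)\tilde\chi(t)\,dt,\qquad k_2=\frac{\lambda^2}{|\varphi|^2+\lambda^2}.$$

The bound on $k_1$ follows from (3) and the rapid decay of $\tilde\chi$. By a change of variables, replacing $M_j$ by $k_{1,j}$ amounts to replacing $u_j(x)$ by $u_j(x)\chi((x_j-y_j)/\rho)$. For $y$ in the cube these two functions coincide. ∎

## 4. MINIMAX ERROR FOR BLOCKS OF FIXED LENGTH

Fix $m\ge1$ and $\beta>0$. Consider the block model with $\Theta=[-2,2]^N$ and with centered laws $P$ whose coordinates satisfy

$$\mathbf P(|W_i|>x)\le e^{1-x^\beta},\qquad x>0.\tag{4}$$

After a change of scale, this tail condition holds for the distributions in [6]. For $1\le D\le\infty$, let $\Delta_N(m,D)$ be the supremum of $\mathcal E_N$ over all denoisers on $\mathbf R^m$ and all such laws with density at most $D$. The value $D=\infty$ means that no density is required.

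**Theorem 1.** *There is $C=C(m,\beta)$ such that, for all large $N=nm$ and all $1\le D\le\infty$,*

$$\ell^{-C}\le\frac{\Delta_N(m,D)}{N^{-1/2}\min(D,N)^{(1/2-1/m)_+}}\le\ell^{C}.$$

*In particular, $\Delta_N(m,\infty)$ equals $N^{-1/\max(m,2)}$ up to logarithmic factors.*

For fixed $m$, the loss of the rate $N^{-1/2}$ is thus caused by laws with a very large density or none. The same loss occurs for a standard denoiser.

**Theorem 2.** *Let $g(y)=(1-|y|^{-1})_+\,y$ be block soft thresholding on $\mathbf R^m$. Let $\Delta^{\rm th}_N(m)$ be the supremum of $\mathcal E_N$, for $\Theta=[-2,2]^N$, over all centered laws satisfying (4). If $m\le3$, then $\Delta_N^{\rm th}(m)\le\ell^CN^{-1/2}$ for large $N$. If $m\ge4$, then for every $\varepsilon>0$ and all large $N$*

$$N^{-3/(2m)-\varepsilon}\le\Delta_N^{\rm th}(m)\le\ell^CN^{-1/(m-1)}.$$

The exact exponent for $m\ge4$ is not determined here.

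Both lower bounds come from the next lemma. It constructs a noise law and a signed measure of very large norm whose convolution with that law is essentially one narrow peak. This is akin to the failure of norm-controlled inversion in measure algebras [14]. We must also prescribe the phase of the inverse, so that it matches the denoiser.

**Lemma 3.** *For fixed $m$ and $k$ there is a constant $A$ with the following property. Let all the objects below depend on $N$, with*

$$\Lambda\le N^{1/m},\qquad \eta\le\ell^{-A},\qquad H=\eta\Lambda\ge\ell^A,\qquad Q=\Lambda e_1+[-H,H]^m.$$

*Let $u:\mathbf R^m\to\mathbf C^m$ be continuous, with $\|u\|_1+\|u\|_\infty=O(1)$ and*

$$\tilde u(\xi)=b\,e^{-iq(\xi)}(e_1+o(1))\quad\text{uniformly on }Q.$$

*Here $q$ is a real polynomial of degree at most $k$ with $|\nabla q|=O(\eta)$ on $Q$, and $B=|b|H^m\ge\ell^A$. Let $|y_0|\le1$, and let $g_1,g_2$ be denoisers such that $(g_1+ig_2)(y_0+x)-u(x)$ is constant for $|x|\le1/4$.*

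*Then for large $N$ there is a centered law on $[-1,1]^m$, with density at most $\Lambda^m$, for which*

$$\mathcal E_N\ge\ell^{-A}BN^{-1/2}$$

*holds for $g_1$ or for $g_2$. If $u$ is real, it holds for $g_1$.*

**Proof.** Put

$$S=\lceil\ell^{2k+3}\rceil,\qquad T=\lceil\ell^2\rceil S,\qquad F=T^{m+2},\qquad \epsilon=F\eta^{1/2}.$$

Choose $A$ so large that $\epsilon\le T^{-4}$ and $\ell^A\ge T^{m+5}$.

*Step 1: a short trigonometric sum for the phase.* Identify $Q$ with $[0,1]^m$ by translation and scaling. Truncate the binary expansion of each coordinate after $J=\lceil\log_2(\eta^{1/2}H)\rceil_+=O(\ell)$ digits. This moves $\xi$ by $O(\eta^{-1/2})$ and changes $q$ by $O(\eta^{1/2})$.

The truncated $q$ is a polynomial of degree at most $k$ in $mJ$ digits, with $O(\ell^k)$ monomials. The digits are 0 or 1, so the coefficients can be reduced modulo $2\pi$ without changing $e^{iq}$.

The $l$th digit of $s$ is $\chi(2^{l-1}s)$, where $\chi$ is the 1-periodic indicator of $[1/2,1)$. Replace $\chi$ by its Fejér mean of order $F$. This mean takes values in $[0,1]$, is within $O(F^{-1/2})$ of $\chi$ in $L^1[0,1]$, and has Fourier coefficients with absolute sum $O(\ln F)$.

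We obtain a real trigonometric sum $\theta(\xi)$. Its frequencies are $O(F2^J/H)=O(\epsilon)$ if $J\ge1$, and it is constant if $J=0$. Its coefficients have absolute sum at most $\ell^{k+1}$, and

$$\int_Q|e^{i\theta}-e^{iq}|\,d\xi\le CH^m(\eta^{1/2}+\ell^kF^{-1/2})=o(H^mT^{-m/2}).\tag{5}$$

*Step 2: the noise law.* Let $w=T^{-2}e_1$ and

$$\psi(\xi)=e^{iw\cdot\xi}\Big(1-\frac1S+\frac{i\theta(\xi)}S\Big)=\sum_jc_je^{iw_j\cdot\xi}.$$

Here $\sum|c_j|\le2$ and $w_j=w+O(\epsilon)$. Since $1+\theta^2=o(S)$ uniformly,

$$|\psi|\le1-\frac1{2S},\qquad \psi^S=e^{iSw\cdot\xi-1+i\theta}(1+o(1)).\tag{6}$$

On $Q$, complex coefficients can be imitated by small translations. For $\omega\in[0,2\pi)$, let $\alpha_j\in[0,2\pi)$ be the argument of $-e^{i\omega}c_j$, and define the positive measure

$$p=\sum_j|c_j|\,\delta_{w_j+\alpha_je_1/\Lambda}.$$

Its atoms are within $O(\epsilon)$ of $w$, and $|\hat p|\le2$ everywhere. On $Q$ we have $\xi_1/\Lambda=1+O(\eta)$, and therefore

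$$\hat p=-e^{i\omega}\psi+O(\eta),\qquad |\hat p|\le1-\frac1{3S},\qquad -i\nabla\hat p=w\hat p+O(\epsilon).\tag{7}$$

Put $P_0=(\delta_0+p)/z$, where $z=1+\sum|c_j|\le3$ does not depend on $\omega$. Let $\kappa$ be the uniform law on the centered cube of side $1/\Lambda$. Up to centering, the noise law will be $P_0*\kappa$, whose density is at most $\Lambda^m$.

*Step 3: a nearly invisible signed measure.* With $\operatorname{sinc}t=(\sin t)/t$, let

$$h(\xi)=\prod_{j=1}^m\operatorname{sinc}^{2T}\frac{4(\xi-\Lambda e_1)_j}{H},\qquad \hat a(\xi)=e^{-iSw\cdot\xi}h(\xi).$$

The measure $a$ is a modulated and translated convolution of uniform laws. Thus $|a|$ is a probability measure supported within $O(1/T)$ of the origin. Also $0\le h\le1$ and

$$\int_Qh\ge cH^mT^{-m/2},\qquad \int_{\mathbf R^m\setminus Q}h\le CH^m16^{-T}.\tag{8}$$

Define

$$\nu=a*\sum_{t=0}^{T-1}(-p)^{*t},\qquad\text{so that}\qquad z\,\nu*P_0=a-a*(-p)^{*T}.$$

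All these measures are supported within $O(1/T)$ of the origin. The Cauchy–Schwarz inequality, Plancherel's theorem, (7) and (8) give

$$\|\nu\|\le CTH^{m/2}\le CT\sqrt N,\qquad \|a*p^{*T}\|\le CH^{m/2}(e^{-\ell^2/3}+2^{-T})\le N^{-2}.$$

Since $P_0\ge\delta_0/z$, it follows that

$$|\nu*P_0|\le|a|*P_0+\sigma,\qquad \sigma\ge0,\quad\|\sigma\|\le N^{-2}.\tag{9}$$

*Step 4: its effect on the risk.* Consider

$$I_\omega=\int u\cdot d(\nu*xP_0*\kappa)=\frac1z\int\hat\kappa\,\hat\nu\,(-i\nabla\hat p)\cdot\tilde u\,d\xi.$$

By (8), the complement of $Q$ contributes $o(1)$. On $Q$, we have $\hat\kappa=\operatorname{sinc}(1/2)+o(1)$ and, by (7),

$$\hat\nu\,(-i\nabla\hat p)=\hat a\Big(-w\sum_{t=1}^Te^{it\omega}\psi^t+O(T\epsilon)\Big).$$

Averaging against $e^{-iS\omega}$ isolates the term $t=S$. Using (6) and $T^3\epsilon\to0$, we get

$$\frac1{2\pi}\int_0^{2\pi}e^{-iS\omega}I_\omega\,d\omega=-\frac{b\operatorname{sinc}(1/2)}{z\,e\,T^2}\int_Qh\,\big(e^{i(\theta-q)}+o(1)\big)\,d\xi+o(1).$$

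By (5) and (8), some $\omega$ satisfies $|I_\omega|\ge cBT^{-2-m/2}$. This quantity tends to infinity. Fix such an $\omega$.

*Step 5: the priors.* Let $\bar w$ be the mean of $P_0$, and let $P$ be $P_0*\kappa$ translated by $-\bar w$. Translate $\nu$ and $a$ by $y_0+\bar w$, keeping their names. In terms of the untranslated measures, the new $\nu*xP$ is the translate by $y_0$ of

$$\nu*xP_0*\kappa+(\nu*P_0)*((x-\bar w)\kappa).$$

The second term has norm $O(1)$ by (9). Constants integrate to zero against $\nu*xP$, because $P$ is centered. Hence

$$\int(g_1+ig_2)\cdot d(\nu*xP)=I_\omega+O(1).$$

We can therefore choose $g\in\{g_1,g_2\}$ and $\nu_1\in\{\operatorname{Re}\nu,\operatorname{Im}\nu\}$ with $|\int g\cdot d(\nu_1*xP)|\ge|I_\omega|/4-O(1)$. If $u$ is real, then necessarily $g=g_1$.

By (9), $|\nu_1(\mathbf R^m)|\le2$. The measure $\nu_0=\nu_1-\nu_1(\mathbf R^m)|a|$ has mass zero, and the density of $|\nu_0*P|$ is at most $3f_0+f_1$. Here $f_0$ is the density of $|a|*P$, $f_1\ge0$ and $\int f_1\le N^{-2}$. By (2),

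$$\Big|\int r\,d\nu_0\Big|\ge cBT^{-2-m/2}.$$

Put $Z=T^2\sqrt N$, so that $Z\ge2\|\nu_0\|$, and let

$$G_\pm=\Big(1-\frac{\|\nu_0\|}Z\Big)|a|+\frac{|\nu_0|\pm\nu_0}Z.$$

These are probability measures on $[-2,2]^m$. The densities $f_\pm$ of $G_\pm*P$ satisfy $f_++f_-\ge f_0$ and $|f_+-f_-|\le(6f_0+2f_1)/Z$. Treating the sets $\{f_1\le f_0\}$ and $\{f_1>f_0\}$ separately gives

$$\int\frac{(f_+-f_-)^2}{f_++f_-}\le\frac{64}{Z^2}+\frac8{ZN^2}=o(1/N).$$

This integral bounds the squared Hellinger distance, so the total variation distance between the $n$-fold products tends to zero. Moreover, $r$ is bounded on $[-2,2]^m$ and $\gamma\sqrt N\ge cBT^{-4-m/2}\to\infty$. Lemma 1 gives the assertion. ∎

**Proof of Theorem 1.** *Upper bound.* Put $\rho_0=\ell^{2/\beta}$. By (4), conditioning $P$ on $[-\rho_0,\rho_0]^m$ changes the risk, and the law of the data in total variation, by less than any power of $1/N$. Any estimate may be clipped to the range $[0,CN]$ of the risk. We may thus work with the conditioned law, whose density is at most $2D$.

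Multiply $v$ by a smooth cutoff that equals 1 on $[-\rho_0-3,\rho_0+3]^m$ and vanishes outside $[-\rho_0-4,\rho_0+4]^m$. Call the product $u_0$. Let $u$ be its convolution with a standard mollifier of radius $\delta\in[1/N,1]$. Then $|u-v|\le2\delta$ on the range of the observations. With $\lambda=N^{-m-1}$, put

$$\hat R=\sum_{b=1}^n\big(|v(Y_b)|^2+2Ku(Y_b)+\mathbf E|W_b|^2\big).$$

Let $s=(m/2-1)_+$. Since $\int(1+|\xi|^2)|\tilde u_0|^2\le\ell^C$, the Cauchy–Schwarz inequality gives, for $1\le\Lambda\le N$,

$$\|u\|_A\le\ell^C\delta^{-s},\qquad \int_{|\xi|\le\Lambda}|\tilde u|\le\ell^C\Lambda^s,\qquad \int_{|\xi|>\Lambda}|\tilde u|^2\le\ell^C\Lambda^{-2}.$$

By (1) and Lemma 2(a), the bias per block is $O(\delta)$. By Lemma 2(b), $|Ku(Y_b)|\le\ell^C\|u\|_A$. If $D<\infty$, we can also split the integral in Lemma 2(b) at $|\xi|=\Lambda$. The low frequencies are bounded pointwise, and the high frequencies in mean square by Plancherel's theorem. The blocks are independent, so

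$$\mathcal E_N\le C\delta+\ell^CN^{-1/2}\Big(1+\min\big\{\|u\|_A,\ \Lambda^s+\sqrt D/\Lambda\big\}\Big).\tag{10}$$

For $m\le2$ take $\delta=1/N$. For $m\ge3$ and $D\ge N$ take $\delta=N^{-1/m}$. For $m\ge3$ and $D<N$ take $\delta=1/N$ and $\Lambda=D^{1/m}$. In each case (10) is the required bound.

*Lower bound.* First take $g=0$ and the density $\prod_j\cos^2(\pi x_j/2)$ on $[-1,1]^m$, whose square root is Lipschitz. Apply Lemma 1 to the point masses at $(1,\dots,1)$ and $(1+\ell^{-1}N^{-1/2})(1,\dots,1)$. This gives $\Delta_N(m,D)\ge c\ell^{-1}N^{-1/2}$. That suffices if $m\le2$, or if $\min(D,N)$ is below a fixed power of $\ell$.

Otherwise apply Lemma 3 with $k=2$, $\Lambda=\min(D,N)^{1/m}$, $\eta=\ell^{-A}$, $y_0=0$ and

$$u(x)=\frac1{2\Lambda}\exp\Big(i\Lambda x_1-\frac{(1+i\Lambda)|x|^2}2\Big)e_1 .$$

The real and imaginary parts of $u-u(0)$ are denoisers, and

$$\tilde u(\xi)=\frac{(2\pi(1+i\Lambda))^{-m/2}}{2\Lambda}\exp\Big(\frac{(-1+i\Lambda)|\xi-\Lambda e_1|^2}{2(1+\Lambda^2)}\Big)e_1.$$

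On $Q$ the real part of the exponent is $O(\eta^2)$, and the gradient of its imaginary part is $O(\eta)$. Here $B\asymp\eta^m\Lambda^{m/2-1}$, so all the hypotheses hold once $\Lambda$ exceeds a sufficiently large power of $\ell$. We obtain $\Delta_N(m,D)\ge\ell^{-C}\Lambda^{m/2-1}N^{-1/2}$. ∎

**Proof of Theorem 2.** Let $f$ be a smooth vector function with compact support not containing the origin. Stationary phase on spheres [15, Section 7.7], followed by integration by parts in the radius, gives

$$\int(|y|-1)_+f(y)e^{-i\xi\cdot y}dy=|\xi|^{-\frac{m+3}2}\Big(c_me^{-i|\xi|}f\Big(\frac\xi{|\xi|}\Big)+\bar c_me^{i|\xi|}f\Big(-\frac\xi{|\xi|}\Big)+O(|\xi|^{-1})\Big),\tag{11}$$

with a complex constant $c_m\ne0$.

We have $g(y)=(|y|-1)_+\,y/|y|$. Hence the function $u_0$ of the preceding proof satisfies $|\tilde u_0(\xi)|\le\ell^C(1+|\xi|)^{-(m+3)/2}$, and $\|u\|_A\le\ell^C\delta^{-(m-3)_+/2}$. In (10), take $\delta=1/N$ for $m\le3$ and $\delta=N^{-1/(m-1)}$ for $m\ge4$. This gives the upper bounds.

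Now let $m\ge4$ and $0<\varepsilon<1/(2m)$. Take $\Lambda=N^{1/m}$, $\eta=\Lambda^{-\varepsilon}$, $k=\lceil1/\varepsilon\rceil$ and $y_0=e_1$. Let $u(x)=\chi(x)g(e_1+x)$, where $\chi$ is smooth, equals 1 for $|x|\le1/4$ and vanishes for $|x|\ge1/2$. By (11), on $Q$,

$$\tilde u(\xi)=b\,e^{-i(|\xi|-\xi_1)}(e_1+o(1)),\qquad |b|\asymp\Lambda^{-(m+3)/2}.$$

Let $q$ be the Taylor polynomial of degree $k$ of $|\xi|-\xi_1$ at $\Lambda e_1$. On $Q$ the remainder is $O(\Lambda\eta^{k+1})=o(1)$, and $|\nabla q|=O(\eta)$. Lemma 3 applies with $B\asymp\Lambda^{(m-3)/2-m\varepsilon}$ and yields $\Delta_N^{\rm th}(m)\ge\ell^{-C}N^{-3/(2m)-\varepsilon}$. Since $\varepsilon$ can be arbitrarily small, the lower bound follows. ∎

## 5. THE CRITICAL RANGE OF DEPENDENCE

We now allow arbitrary denoisers on $\mathbf R^N$ and take $\Theta=\{\mu:|\mu|^2\le N\}$. In the normalization of [6], this corresponds to a ball in $L^2$. The noise is *$m$-dependent* if $(W_i)_{i\le j}$ and $(W_i)_{i>j+m}$ are independent for every $j$. Let $\Delta_N^*(m)$ be the supremum of $\mathcal E_N$ over all denoisers and all centered $m$-dependent noise laws with $\mathbf EW_i^4\le1$. No density or stationarity is assumed.

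**Theorem 3.** *For any sequence $m_N$,*

$$\Delta_N^*(m_N)\to0\quad\Longleftrightarrow\quad m_N=o(\ln N).$$

*Moreover, there are constants $c,C,\sigma>0$ with the following property. Let $d=\lceil C\ln N\rceil$, and let the noise consist of independent blocks of length $2d$ with law*

$$\tfrac12\,\mathcal N\big(0,\sigma^2\operatorname{diag}(2I_d,I_d)\big)+\tfrac12\,\mathcal N\big(0,\sigma^2\operatorname{diag}(I_d,2I_d)\big),\tag{12}$$

*the last block being truncated if necessary. Then for every large $N$ there is a denoiser with $\mathcal E_N\ge c$.*

**Proof.** *Sufficiency, step 1: reduction to independent blocks.* Let $1\le m=m_N=o(\ln N)$ and fix an integer $k\ge2$. Cut the coordinates into consecutive pieces of length $m$. Let $\Pi_j$ set to zero the pieces whose number is $j$ modulo $k$, and put $R_j=\mathbf E|\Pi_j(g(\Pi_jY)-\mu)|^2$. We have

$$|g(Y)-\mu-\Pi_j(g(\Pi_jY)-\mu)|\le|(I-\Pi_j)(g(Y)-\mu)|+|(I-\Pi_j)Y|.$$

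The mean square of the right side, averaged over $j$, is at most $CN/k$. Hence $|R-k^{-1}\sum_jR_j|\le CN/\sqrt k$ with an absolute constant $C$. It suffices to estimate each $R_j$ with error $o(N)$.

The quantity $R_j$ is the risk of a denoiser on the retained coordinates, which form independent blocks of length at most $d=km$. Pad with zeros to obtain $n=\lceil N/d\rceil+2$ blocks of length $d$, and divide all vectors by $\sqrt d$. We are left with a model in which the $W_b$ are independent and centered,

$$\mathbf E|W_b|^4\le1,\qquad |\mu|^2\le n,\qquad d=o(\ln n),$$

and the risk must be estimated with error $o(n)$.

*Step 2: the loss is close to the risk.* The function $L(x)=|g(\mu+x)-\mu|$ is 1-Lipschitz. The metric

$$d_*(x,x')=\sum_b(|x_b|^2+|x_b'|^2)\mathbf 1(x_b\ne x_b')$$

satisfies $|x-x'|^2\le2d_*(x,x')$. Therefore $L_t(x)=\inf_{x'}(L(x')+t\,d_*(x,x'))$ obeys $0\le L-L_t\le1/(2t)$. Since $L_t$ is $t$-Lipschitz in $d_*$, the Efron–Stein inequality gives $\operatorname{Var}L_t(W)\le2t^2n$.

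Taking $t=n^{-1/4}$, we find $\operatorname{Var}L(W)\le C\sqrt n$, and hence $\mathbf E|L^2(W)-R|\le Cn^{3/4}$. Also $\operatorname{Var}|W|^2\le n$. By (1), it remains to estimate the random variable $W\cdot v(Y)$ with mean error $o(n)$.

*Step 3: decoupling.* Fix $\rho\ge1$. Let $\Phi(z,y)$ be the projection of $y\in\mathbf R^d$ onto the ball of radius $\rho$, multiplied by $\min(1,(2-|z|/\rho)_+)$. Put $t_b=W_b\cdot\Phi(Y_b,v_b(Y))$. The expected fraction of blocks with $|Y_b|>\rho$ or $|v_b(Y)|>\rho$ is $O(\rho^{-2})$. Hölder's inequality with exponents $4,2,4$ gives

$$\frac1n\mathbf E\Big|W\cdot v(Y)-\sum_bt_b\Big|\le C\rho^{-1/2}.$$

Choose a uniformly random set $\mathcal S$ of $s=\lfloor\sqrt n\rfloor$ blocks. The averages of $t_b$ over $\mathcal S$ and over all blocks differ in mean by at most $\rho/\sqrt s$.

For $b\in\mathcal S$, let $Y^{b,z}$ be $Y$ with block $b$ replaced by $z$ and the other blocks of $\mathcal S$ replaced by zero. If $b$ is uniform in $\mathcal S$, then, given $\mathcal S\setminus\{b\}$, it is uniform among the remaining $n-s+1$ indices. Since $v$ is 2-Lipschitz and $\mathbf E|Y|^2\le2n$,

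$$\mathbf E|v_b(Y)-v_b(Y^{b,Y_b})|^2\le\frac{8s}{n-s+1}\to0.$$

The function $U_b(z)=\Phi(z,v_b(Y^{b,z}))$ is 3-Lipschitz, bounded by $\rho$, and supported in the ball of radius $2\rho$. Let $u_b=U_b*\kappa$, where $\kappa$ is the density of $\mathcal N(0,I_d/(d\rho^2))$. Then $|u_b-U_b|\le3/\rho$. A ball of radius $t$ has volume at most $(2\pi et^2/d)^{d/2}$, so

$$\|u_b\|_A\le\|U_b\|_2\|\kappa\|_2\le\rho(2e\rho^4)^{d/4}=:\Gamma=n^{o(1)}.$$

This is where the condition $m=o(\ln N)$ is used.

Let $K_b$ be the operator of Lemma 2 for the law of $W_b$, with $\lambda=s^{-1/4}$. Condition on $\mathcal S$ and on the observations outside $\mathcal S$. The functions $u_b$ are then fixed, and the variables $K_bu_b(Y_b)-W_b\cdot u_b(Y_b)$, $b\in\mathcal S$, are independent. By Lemma 2(a), their means are at most $\lambda\Gamma|\mu_b|$ in absolute value, and their second moments are at most $C\Gamma^2(\lambda^{-2}+|\mu_b|^2)$. Unconditionally, their average therefore has mean absolute value at most $C\Gamma s^{-1/4}\to0$.

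Combining these bounds, we obtain, uniformly over the model,

$$\frac1n\mathbf E\Big|\frac ns\sum_{b\in\mathcal S}K_bu_b(Y_b)-W\cdot v(Y)\Big|\le C\rho^{-1/2}+o(1).$$

Averaging the estimate over $\mathcal S$ removes the randomization. Letting $N$, then $\rho$, and then $k$ tend to infinity proves sufficiency.

*Necessity, step 1: a general construction.* Suppose that for all large $d$ we have independent random vectors $X_+,X_-,U,V$ in $\mathbf R^d$ and a function $\chi:\mathbf R^d\to[0,1]$ with the following properties. Here $U'$ is an independent copy of $U$, and $\tau>0$ is fixed.

(i) The laws of $X_++U+U'+V$ and $X_-+U+U'+V$ are within $Ce^{-\tau d}$ in total variation.

(ii) The function $\chi$ is $C/\sqrt d$-Lipschitz and vanishes for $|y|>C\sqrt d$. In probability,

$$\chi(X_++U+V)\to1,\qquad \chi(X_-+U+V)\to0,\qquad \chi(X_\pm+V)\to0.$$

(iii) The coordinates of $U$ and $V$ are centered and have bounded fourth moments, $\mathbf E|U|^2\ge cd$, and $\mathbf E|X_\pm|^4\le Cd^2$.

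A block consists of two halves of length $d$. Its noise is an independent copy of $V$ in each half, plus $U'$ in one half chosen uniformly at random.

To define the priors, draw independent uniform signs $\epsilon_1,\epsilon_2$, and place independent copies of $X_{\epsilon_1}$ and $X_{\epsilon_2}$ in the two halves. Under $G_+$, add $U$ to the first half if $\epsilon_1=\epsilon_2$, and to the second half otherwise. Under $G_-$, use the opposite rule.

With probability $1/2$, independently of the signs, $U$ and $U'$ fall in different halves. In that case the observed block has the same conditional law under both priors. If both fall in a given half, the priors differ only in the sign attached to that half, and (i) applies. Consequently,

$$\|G_+*P-G_-*P\|\le Ce^{-\tau d}.\tag{13}$$

By (ii), $g(y_1,y_2)=c_0\chi(y_1)\chi(y_2)(y_1,0)$ is a denoiser for a small constant $c_0$. The product $\chi(Y_1)\chi(Y_2)$ differs by $o(1)$ in probability from the indicator of the event that $\epsilon_1=\epsilon_2=+$ and that $U,U'$ fall in different halves. This event has probability $1/8$. On it, the noise in the first half is $V$ under $G_+$ and $V+U'$ under $G_-$. Using (iii), we get

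$$\mathbf E_-W\cdot g(Y)-\mathbf E_+W\cdot g(Y)=\frac{c_0}8\mathbf E|U|^2+o(d).$$

By (13) and (iii), the two expectations of $|v(Y)|^2$ differ by $o(d)$. Thus (2) gives $\gamma\ge cd$, while $\operatorname{Var}_{G_\pm}r=O(d^2)$.

Rescale the construction by a constant so that $\mathbf EW_i^4\le1$ and $\mathbf E_\pm|\mu_b|^2\le d$. Take $d=\lceil2\tau^{-1}\ln N\rceil$ and $n=\lfloor N/(2d)\rfloor$. On any leftover coordinates, set the signal and the denoiser to zero. By (13) and Chebyshev's inequality, the hypotheses of Lemma 1 hold, so $\mathcal E_N\ge c>0$. The noise is $2d$-dependent. Necessity will therefore follow once (i)–(iii) are realized with arbitrarily large $\tau$.

*Step 2: arbitrarily large $\tau$.* For a large prime $p$, take the Erdős–Turán set [16]

$$a_j=2pj+(j^2\bmod p),\qquad 0\le j<p.$$

The sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$ modulo $p$, and hence determines $\{i,j\}$. Also, for integers $0\le x<p$, the sum $x+a_j$ determines $j$ and $x$. Let $V=0$, and let the coordinates of $U$ be independent, uniform on $\{a_j\}$, and then centered. The atoms of the law of $U+U'$ have mass at most $(2/p^2)^d$.

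Greedy selection gives at least $(\sqrt p/2)^d$ words in $\{0,\dots,p-1\}^d$ with pairwise Hamming distances at least $d/2$. Form $M\ge(\sqrt p/2)^d/3$ disjoint pairs of words. Independently for each pair, assign one word at random to a set $\mathcal C_+$ and the other to $\mathcal C_-$. Let $X_\pm$ be uniform on $\mathcal C_\pm$.

The difference of the two laws in (i) has expected squared $l^2$ norm at most $2(2/p^2)^d/M$, and it is supported on at most $(4p^2)^d$ points. For some assignment, its squared total variation norm is therefore at most $6(16/\sqrt p)^d$. Thus (i) holds with $\tau=\frac12\ln(\sqrt p/16)$.

The sets $\mathcal C_\pm+\operatorname{supp}U$ are at distance at least $\sqrt{d/2}$. Moreover, $|X_\pm|\le p\sqrt d$, while each coordinate of $U$ has variance at least $p^2(p^2-1)/12>9p^2$. Hence (ii) holds for

$$\chi(y)=\Big(1-\frac{\operatorname{dist}(y,\mathcal C_++\operatorname{supp}U)}{\sqrt{d/2}}\Big)_+\min\Big(1,\Big(\frac{|y|}{p\sqrt d}-1\Big)_+\Big).$$

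Property (iii) is immediate. This proves necessity.

*Step 3: the Gaussian mixture.* Let $X_-,U,V$ be standard Gaussian. The resulting noise is (12). Let $X_+$ be uniform on a set $\mathcal C$ of $M=\lceil e^{d/6}\rceil$ independent standard Gaussian points.

We verify (i) by the soft covering argument, which goes back to Wyner (see [17]). Let $f(y|x)$ and $f(y)$ be the densities of $\mathcal N(x,3I_d)$ and $\mathcal N(0,4I_d)$. When $x$ is standard Gaussian and $y\sim f(\cdot|x)$, the variable $\iota=\ln(f(y|x)/f(y))$ is a sum of $d$ i.i.d. terms. These have mean $\frac12\ln\frac43<0.15$ and a finite exponential moment. Split $f(y|x)$ according to whether $\iota\le0.15d$, and bound the first part through its variance. This gives

$$\mathbf E\Big\|\frac1M\sum_{x\in\mathcal C}f(\cdot|x)-f\Big\|_1\le\Big(\frac{e^{0.15d}}M\Big)^{1/2}+2\mathbf P(\iota>0.15d)\le Ce^{-\tau d}$$

for some $\tau>0$. By Markov's inequality, we can fix $\mathcal C$ so that (i) holds and $\mathbf E(|X_+|^2-d)^2\le6d$. Then (iii) holds, and $|X_+|^2/d\to1$ in probability.

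Let $\chi$ be a product of Lipschitz cutoffs in $\operatorname{dist}(y,\mathcal C)/\sqrt d$ and $|y|/\sqrt d$. Choose them so that $\chi=1$ when $\operatorname{dist}^2(y,\mathcal C)\le2.01d$ and $\big||y|^2-3d\big|\le0.01d$, and so that $\chi=0$ unless $\operatorname{dist}^2(y,\mathcal C)\le2.02d$ and $\big||y|^2-3d\big|\le0.02d$. The law of large numbers gives the first and third limits in (ii). For the second, multiply the volume of the $M$ balls by the maximum of the $\mathcal N(0,3I_d)$ density on $\{|y|^2\ge2.98d\}$:

$$\mathbf P\big(\chi(X_-+U+V)>0\big)\le M(2.02/3)^{d/2}e^{d/300}\to0.$$

Thus (i)–(iii) hold, and the general construction gives the last assertion of the theorem. ∎

The coordinates of the noise (12) are uncorrelated. They have a common smooth symmetric density with Gaussian tails, which belongs to the class studied in [6]. Under either Gaussian component alone, Stein's estimate for the denoiser constructed above is a sum of $n$ independent unbiased terms with second moments $O(d^2)$, so its error is $O(\sqrt{N\ln N})$. Under the mixture, every estimate has error of order $N$ for some signal in $\Theta$.
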